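# Randomly Initialized Alternating Projection Finds Large Tight Frames of Low Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating projection method of Tropp, Dhillon, Heath and Strohmer is a standard tool for designing unit-norm tight frames with small mutual coherence. Existing theory gives conditions under which it converges to a critical point, but does not say what coherence it reaches. In this paper we give such a guarantee for frames of $L$ vectors in $\mathbb R^N$, where $N$ is sufficiently large and $2N\le L\le\exp(N^{1/14})$. Suppose the target coherence $\xi$ satisfies $N\xi^2\ge 2\log(L/N)+25\log\log L$. Then, with high probability over a uniformly random initialization, the unmodified method converges linearly to a unit-norm tight frame with coherence at most $\xi$. If the clipping level is raised slightly $O(\log\log L)$ times at the beginning of the run, the last term can be replaced by one that depends only on $L/N$. For bounded redundancy, this variant comes within a constant factor of the Welch bound. The analysis treats each iterate as a Lipschitz function of the initialization that respects signed permutations, and combines this with an uncertainty principle for commutators. The absolute constants are large, and the results do not cover exactly equiangular frames.

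## 1 Introduction

We study the design of a matrix $D=[d_1\ \cdots\ d_L]\in\mathbb R^{N\times L}$ that has unit-norm columns, is tight ($DD^{\mathrm T}=aI$ with $a=L/N$), and has mutual coherence
$$\mu(D)=\max_{i\ne i'}|d_i^{\mathrm T}d_{i'}|$$
at most a prescribed $\xi>0$. In terms of Gram matrices, the task is to reach the value zero in
$$\underset{G\in\mathbb G_a,\ H\in\mathbb H_\xi}{\text{minimize}}\ \ \|G-H\|_F^2, \tag{1}$$
where
$$\mathbb G_a=\{aP:\ P\text{ is an orthogonal projection of rank }N\text{ on }\mathbb R^L\},$$
$$\mathbb H_\xi=\{H=H^{\mathrm T}:\ H_{ii}=1,\ |H_{ii'}|\le\xi\text{ for }i\ne i'\}.$$
Tropp et al. [1] proposed to solve (1) by alternating projection. Projecting onto $\mathbb H_\xi$ resets the diagonal and clips the other entries. Projecting onto $\mathbb G_a$ replaces the $N$ largest eigenvalues by $a$ and the others by zero. Algorithm 1 allows the clipping level, which we call the *cap*, to depend on the iteration. The method of [1] is the case $\xi_k\equiv\xi$.

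> **Algorithm 1** (Alternating projection with random initialization)
>
> **Input:** $N$, $L$ and caps $\xi_0\le\xi_1\le\cdots$
>
> **Set:** $G_0=aZ^{\mathrm T}(ZZ^{\mathrm T})^{-1}Z$, where $Z\in\mathbb R^{N\times L}$ has independent standard Gaussian entries.
>
> **For** $k=0,1,2,\dots$
> 1. $H_k=\mathcal P_{\mathbb H_{\xi_k}}(G_k)$
> 2. $G_{k+1}\in\mathcal P_{\mathbb G_a}(H_k)$

This method and its variants are used for sensing matrix design [2, 3] and for packing lines and subspaces [4]. The natural benchmark is the Welch bound [5]
$$\mu(D)\ge\mu_W:=\sqrt{\frac{L-N}{N(L-1)}},$$
which is of order $1/\sqrt N$ when $L\ge 2N$. In comparison, a normalized Gaussian frame has coherence about $2\sqrt{(\log L)/N}$ [6]. Since $\mathbb G_a$ is nonconvex, the iterates could stall at a pair with $G\ne H$. Our question is how much of the gap between a random frame and the Welch bound the method provably closes.

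### 1.1 Previous related work

Tropp et al. [1] proved subsequence convergence for (1). Zhu and Li [7] showed that the whole sequence converges to a critical point once $\|G_k-H_k\|_F^2<a^2/2$ for some $k$. Their framework combines a three-point property, a local contraction property and the Kurdyka-Łojasiewicz (KL) inequality. Its rate depends on a KL exponent that is left undetermined, and the critical point is not shown to be feasible. Noll [8] gave geometric conditions for convergence when the sets need not intersect. Dhillon et al. [4, Section 3.5] discuss the lack of guarantees for a closely related packing algorithm.

The local theory of nonconvex alternating projection [9, 10, 11] does yield feasible limits. It requires an initialization near a common point at which a transversality or regularity condition holds. For bounded $a$ and $\xi$ of order $1/\sqrt N$, a fixed fraction of the entries of $G_0$ exceed the cap, so the initial distance is of order $\sqrt L$. Nonlocal guarantees are known for phase retrieval with random measurements [12]. In (1), both sets are deterministic and only the initialization is random.

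Good frames can also be obtained in other ways. Algebraic constructions attain $\mu_W$ for special sizes [5]. Discrepancy arguments in the style of [13], applied to the rows of a Hadamard matrix, give coherence $O(\sqrt{(\log a)/N})$. Our subject is the performance of Algorithm 1. We know of no earlier proof that it improves on the coherence of a random initialization.

Our proof borrows several ideas.

- Lyubarskii and Vershynin [14] compute Kashin representations by iterated truncation at geometrically varying levels, using an uncertainty principle for a fixed frame. In our setting the frame itself moves.
- Deshpande and Montanari [15] bound the spectral norm of a soft-thresholded Wishart matrix by nets and concentration on a good event. Lemma 3 adapts this approach to every iterate.
- Chaining in the spectral norm for quadratic processes appears in [16], and the entrywise sampling in Lemma 5 follows [17].
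- The use of three-point and contraction estimates for (1) follows [7].

### 1.2 Outline and our contributions

Let $N$ exceed an absolute constant and let $2N\le L\le\exp(N^{1/14})$. Each of the following statements holds with probability at least $1-L^{-3}$.

- **Fixed cap (Theorem 2).** If $N\xi^2\ge2\log a+25\log\log L$, the method of [1] converges to the Gram matrix of a unit-norm tight frame with coherence at most $\xi$. After $k$ iterations, the relative error is at most $e^{-k/(40a)}$.
- **Slowly raised cap (Theorem 3).** With $O(\log\log L)$ small increases of the cap, the same conclusion holds at $N\xi^2=2\log a+25\log(C_0+\log a)$, where $C_0$ is an absolute constant. For bounded $a$, this is a constant multiple of the Welch bound.

In both cases the limit also has a restricted isometry property. Section 2 proves a common generalization, Theorem 1, and Section 3 derives these two statements.

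The main difficulty is that the iterates travel far in Frobenius norm, and after one step they no longer have a tractable distribution. We use only two facts about them: they are Lipschitz functions of $G_0$, and they respect permutations and sign changes of the frame vectors. These facts force $G_k-H_k$ to have small spectral norm, which in turn preserves the Lipschitz bound for one more step.

## 2 Convergence analysis for randomly initialized alternating projection

We first fix notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $[A,B]=AB-BA$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. They do not depend on the absolute constant $C_0$ below, which is chosen last and sufficiently large.

Let $\mathbb M$ be the set of rank-$N$ orthogonal projections on $\mathbb R^L$, with the Frobenius metric and the rotation-invariant probability measure. This measure is the law of $G_0/a$.

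**Definition 1.** A vector is *$s$-sparse* if it has at most $s$ nonzero entries. A symmetric matrix is *$m$-thin* if all its rows are $m$-sparse.

**Definition 2.** A set $\Omega\subset\mathbb M$ is *invariant* if $U\Omega U^{\mathrm T}=\Omega$ for every signed permutation matrix $U$. A map $M$ from such a set to the symmetric $L\times L$ matrices is *equivariant* if $M(UPU^{\mathrm T})=UM(P)U^{\mathrm T}$ for all these $U$.

The following assumption concerns only the input of the algorithm.

**Assumption 1.** We have $2N\le L\le\exp(N^{1/14})$, and the numbers $\ell$ and $\xi>0$ satisfy
$$C_0+\log a\le\ell\le\log L,\qquad N\xi^2\ge2\log a+25\log\ell .$$
Put $T=\lceil150a\rceil$ and $\ell_j=2^j\ell$, and let $J$ be the least integer $j\ge0$ with $\ell_j\ge\log L$. Iteration $k$ belongs to *stage* $j(k)=\min\{\lfloor k/T\rfloor,J\}$ and uses the cap
$$\xi_k=\begin{cases}\xi-\dfrac1{\ell_{j(k)}\sqrt N},& j(k)<J,\\[2mm] \xi,& j(k)=J.\end{cases}$$

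**Remark 1.** An admissible $\ell$ exists exactly when $N\ge e^{C_0}$. The choice $\ell=\log L$ gives $J=0$, so the cap is constant. Smaller values of $\ell$ permit smaller $\xi$ at the price of more stages.

### 2.1 Consequences of Assumption 1 and proof highlight

We rescale by $p=1/a\le1/2$ and write $P_k=pG_k\in\mathbb M$ and $B_k=pH_k$. Put $\sigma=p/\sqrt N=\sqrt{p/L}$ and
$$\tau_j=p\xi-\sigma/\ell_j\quad(-1\le j<J),\qquad\tau_J=p\xi .$$
Thus $\tau_j$ is the rescaled cap of stage $j\ge0$, and $\tau_j-\tau_{j-1}\ge\sigma/\ell_j$.

For $P\in\mathbb M$ and $\tau>0$, define the *residual* $R_\tau(P)$ by
$$R_\tau(P)_{ii}=P_{ii}-p,\qquad R_\tau(P)_{ii'}=\operatorname{sign}(P_{ii'})\,(|P_{ii'}|-\tau)_+\quad(i\ne i').$$
It has trace zero. Its Frobenius norm is the distance from $P$ to $p\mathbb H_{\tau/p}$, which is nonincreasing in $\tau$. Each entry of $R_\tau(P)$, and of $P-R_\tau(P)$, is a $1$-Lipschitz function of the corresponding entry of $P$. With $R_k=R_{\tau_{j(k)}}(P_k)$, the algorithm reads
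$$B_k=P_k-R_k,\qquad P_{k+1}\in\mathcal P_{\mathbb M}(B_k).$$

We will use the parameters
$$m_j=\lceil N\ell_j^{-9}\rceil,\qquad n=2m_0,\qquad w(s)=\sqrt{\frac{s\log(eL/s)}{L}},\qquad\delta_k=\ell^{-6}p\sqrt L\;2^{-6k/T}.$$
Assumption 1 gives $\log L\le\ell_J\le2\log L$, and hence $N\ge\ell_J^{13}$. For $0\le j\le J$, it follows that
$$\tfrac12N\ell_j^{-9}\le m_j-1<m_j\le2N\ell_j^{-9},\qquad\log(eL/m_j)\le2\ell_j, \tag{2}$$
$$w(m_j)\le2\sqrt p\,\ell_j^{-4},\qquad w(n)\le3\sqrt p\,\ell^{-4},\qquad w(1)\le2\sqrt p\,\ell_j^{-6}. \tag{3}$$
Since $150a\le T\le150.5a$, we also have
$$\delta_{jT}=\ell_j^{-6}p\sqrt L,\qquad(1-p/36)\,\delta_k\le\delta_{k+1}\le e^{-p/40}\delta_k. \tag{4}$$

The proof is an induction that maintains four properties.

1. **Lipschitz dependence.** The map $P_0\mapsto P_k$ is $2$-Lipschitz on an invariant event of high probability.
2. **Thin residual.** In stage $j$, the matrix $R_k$ is $m_j$-thin.
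3. **Spectral gap.** We have $\|R_k\|\le Cp\ell_j^{-3}$, so the next projection is almost nonexpansive.
4. **Linear decrease.** We have $\|R_k\|_F\le\delta_k$, because a thin residual cannot nearly commute with $P_k$.

### 2.2 Deterministic estimates

The first lemma describes one projection onto $\mathbb M$. Its hypothesis involves only the spectral norm of the residual.

**Lemma 1.** Let $P\in\mathbb M$, let $R$ be symmetric with $\|R\|\le r\le1/4$, and put $B=P-R$. Then $P^+=\mathcal P_{\mathbb M}(B)$ is unique, and the following hold.

(i) (three-point property) $\|B-P^+\|_F^2+\frac12\|P^+-P\|_F^2\le\|R\|_F^2$.

(ii) (step length) $\frac23\|[P,R]\|_F\le\|P^+-P\|_F\le4\|PR\|_F$.

(iii) (local contraction) If $B'=P'-R'$ with $P'\in\mathbb M$, $R'$ symmetric and $\|R'\|\le r$, then
$$\|\mathcal P_{\mathbb M}(B)-\mathcal P_{\mathbb M}(B')\|_F\le(1-2r)^{-1}\|B-B'\|_F .$$

*Proof of Lemma 1.* By Weyl's inequality, $B$ has $N$ eigenvalues in $[1-r,1+r]$ and the rest in $[-r,r]$. Hence $P^+$ is unique and is the spectral projection onto the first group. Write $\Delta=P^+-P$ and $Q^+=I-P^+$.

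Show (i): The matrices $P^+\Delta P^+=P^+(I-P)P^+$ and $-Q^+\Delta Q^+=Q^+PQ^+$ are positive semidefinite, and each has trace $\frac12\|\Delta\|_F^2$. Since $B=P^+BP^++Q^+BQ^+$, we get
$$\|R\|_F^2-\|B-P^+\|_F^2=2\langle B,\Delta\rangle\ge(1-2r)\|\Delta\|_F^2. \tag{5}$$

Show (ii): As $P^+$ commutes with $B$, we have $[P,R]=[\Delta,B-\frac12I]$. The lower bound follows from $\|B-\frac12I\|\le\frac34$.

For the upper bound, use $2\langle P,\Delta\rangle=-\|\Delta\|_F^2$ and $\Delta=P\Delta+\Delta P+\Delta^2$. Then (5) gives
$$(2-2r)\|\Delta\|_F^2\le-2\langle R,\Delta\rangle\le4\|PR\|_F\|\Delta\|_F+2r\|\Delta\|_F^2 ,$$
and $2-4r\ge1$.

Show (iii): Let $\varphi$ equal $0$ on $(-\infty,r]$, equal $1$ on $[1-r,\infty)$, and be affine in between. The two projections are $\varphi(B)$ and $\varphi(B')$. For orthonormal eigensystems $(\alpha_i,u_i)$ of $B$ and $(\beta_{i'},v_{i'})$ of $B'$,
$$\|\varphi(B)-\varphi(B')\|_F^2=\sum_{i,i'}\big(\varphi(\alpha_i)-\varphi(\beta_{i'})\big)^2\langle u_i,v_{i'}\rangle^2\le\frac{\|B-B'\|_F^2}{(1-2r)^2}.\qquad\square$$

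We call $P\in\mathbb M$ *flat* if $\|Px\|\le2\sqrt p\,\|x\|$ for all $n$-sparse $x$. For a set $S$ of matrix positions, $\Delta_S$ denotes $\Delta$ with the entries outside $S$ set to zero.

**Lemma 2.** Let $P,P'$ be flat and let $\Delta=P-P'$.

(i) If $S$ has at most $n$ positions in each row and each column, then $\|\Delta_S\|_F\le4\sqrt p\,\|\Delta\|_F$.

(ii) If $|S|\le nL$, then $\|\Delta_S\|_F\le6\sqrt{pL}\,\max_i\|\Delta e_i\|$.

*Proof of Lemma 2.* By duality, any $n$ entries of $Py$ have norm at most $2\sqrt p\,\|y\|$. Hence any $s$ entries have squared norm at most $4p\lceil s/n\rceil\|y\|^2$. The same is true for $P'$.

Now $\Delta=P\Delta+\Delta P'$. Column $i$ of $P\Delta$ is $P\Delta e_i$, and row $i$ of $\Delta P'$ is $(P'\Delta e_i)^{\mathrm T}$. If $S$ has $s_i$ positions in column $i$ and $s_i'$ positions in row $i$, then
$$\|\Delta_S\|_F\le2\sqrt p\Big(\sum_i\lceil s_i/n\rceil\|\Delta e_i\|^2\Big)^{1/2}+2\sqrt p\Big(\sum_i\lceil s_i'/n\rceil\|\Delta e_i\|^2\Big)^{1/2}.$$
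In case (i), every ceiling is at most $1$. In case (ii), each family of ceilings sums to at most $2L$. $\square$

### 2.3 Spectral bounds for equivariant maps

We use the following standard results.

- **Concentration.** A $K$-Lipschitz function $f$ on $\mathbb M$ satisfies $\|f-\mathbb Ef\|_{\psi_2}\le CK/\sqrt L$, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. This follows from concentration on $SO(L)$ [18, Theorem 5.2.7], since $U\mapsto UPU^{\mathrm T}$ is $2$-Lipschitz.
- **Dudley's inequality** [18, Theorem 8.1.6]. Suppose a process on a metric space with covering numbers $\mathcal N(\eta)$ satisfies $\|X_t-X_{t'}\|_{\psi_2}\le K\,d(t,t')$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{t,t'}|X_t-X_{t'}|\le CK\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+u\cdot\operatorname{diam}\Big).$$
- **Matrix Bernstein inequality** [18, Theorem 5.4.1], in integrated form. Independent centered symmetric $L\times L$ matrices with $\|X_i\|\le v$ and $\|\sum_i\mathbb EX_i^2\|\le v^2$ satisfy $\mathbb E\|\sum_iX_i\|\le Cv\log L$.

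Our functions will be Lipschitz only on an event $\Omega$ with $\Pr(\Omega)\ge1/2$. Write $\Pr_\Omega$ and $\mathbb E_\Omega$ for conditioning on $\Omega$. A real $K$-Lipschitz function on $\Omega$ extends to $\mathbb M$ with the same constant. Conditioning at most doubles probabilities, and recentering changes the subgaussian norm by at most an absolute factor. Therefore
$$\Pr\nolimits_\Omega\big(|f-\mathbb E_\Omega f|>CK\sqrt{u/L}\big)\le2e^{-u},\qquad u>0. \tag{6}$$

**Lemma 3.** Let $\Omega$ be invariant with $\Pr(\Omega)\ge1/2$. Let $M$ be equivariant and $K$-Lipschitz on $\Omega$ in the Frobenius norm, with $\|M\|_F\le b\sqrt L$ on $\Omega$. Fix integers $1\le s,m\le L$. Each of the following holds on $\Omega$ outside a set of probability at most $L^{-5}$.

(i) $\|Mx\|\le C\big(b+Kw(s)\big)\|x\|$ for all $s$-sparse $x$.

(ii) $\|M\|\le C\log(eL/m)\big(b+Kw(m)\big)$, provided that $M$ is $m$-thin everywhere on $\Omega$.

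*Proof of Lemma 3.* The matrix $\mathbb E_\Omega M^2$ commutes with all signed permutations, so it is a multiple of $I$. Its trace is at most $b^2L$. Thus, for each fixed $x$,
$$\mathbb E_\Omega\|Mx\|\le b\|x\|. \tag{7}$$

Show (i): Take a $\frac12$-net of the unit sphere of each $s$-dimensional coordinate subspace, with at most $(5eL/s)^s$ points in total. For each net point $x$, the function $\|Mx\|$ is $K$-Lipschitz. Apply (6) and (7) with $u=Cs\log(eL/s)$, which is at least $C\log(eL)$, and take a union bound. Passing from the nets to the spheres costs a factor $2$.

Show (ii): Put $s_q=2^qm$ for $0\le q\le\bar q$, where $\bar q$ is the first index with $s_{\bar q}\ge L$. Let $x\in\{0,\pm1\}^L$. Each row of $M(P)-M(P')$ is $2m$-sparse, so the Cauchy–Schwarz inequality gives
$$\|(M(P)-M(P'))x\|\le\sqrt{2m}\,\|M(P)-M(P')\|_F .$$
Hence $\|Mx\|$ is $K\sqrt{2m}$-Lipschitz, however large the support of $x$ is.

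There are at most $\exp(Cs_q\log(eL/m))$ such vectors that are $s_q$-sparse. By (6), (7) and a union bound, outside probability $L^{-5}/2$ we have, for all $q$ and all these vectors,
$$\|Mx\|\le C\sqrt{s_q}\,\big(b+Kw(m)\big). \tag{8}$$
After enlarging $C$, assertion (i) with $s=m$ also holds outside probability $L^{-5}/2$.

Given a unit vector $y$, rank its entries by decreasing magnitude and write $y=y_0+\dots+y_{\bar q}$. Here $y_0$ contains the first $m$ entries, and $y_q$ contains those with rank in $(s_{q-1},s_q]$. For $q\ge1$, the vector $\sqrt{s_{q-1}}\,y_q$ has entries in $[-1,1]$, so it is a convex combination of $s_q$-sparse vectors in $\{0,\pm1\}^L$. By (i) and (8), every $\|My_q\|$ is at most $C(b+Kw(m))$. Finally, $\bar q+1\le C\log(eL/m)$. $\square$

### 2.4 Properties of the initialization

**Lemma 4.** Under Assumption 1, with probability at least $1-3L^{-5}$:

(i) $0.99\,p\|x\|^2\le\|P_0x\|^2\le1.01\,p\|x\|^2$ for all $n$-sparse $x$;

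(ii) $\|R_{\tau_{-1}}(P_0)\|_F\le\delta_0$.

*Proof of Lemma 4.* Write $P=P_0$. For a unit vector $x$, the function $\|Px\|$ is $1$-Lipschitz with second moment $p$ and variance at most $C/L$. Hence
$$\Pr\big(|\,\|Px\|-\sqrt p\,|>C\sqrt{u/L}\big)\le2e^{-u},\qquad u\ge1. \tag{9}$$

Show (i): By (9), $|x^{\mathrm T}Px-p|\le p/200$ fails with probability at most $2e^{-cN}$. Take $\frac14$-nets of the unit spheres of all $n$-dimensional coordinate subspaces. By (2), they can be chosen with at most $(9eL/n)^n\le\exp(CN\ell^{-8})$ points in total. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $\frac14$-net. So (i) fails with probability at most $2e^{-cN}\le L^{-5}$.

Show (ii): Put $t_0=(2\log a+25\log\ell)^{1/2}$ and $t=t_0-2/\ell$. Then $\tau_{-1}\ge t\sigma>0$ and $t_0^2-1\le t^2\le3\ell$. By (9), the event
$$\Omega'=\{\max_i|P_{ii}-p|\le\eta p\},\qquad\eta=C\sqrt{(\log L)/N},$$
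has probability at least $1-L^{-5}$.

Given $P_{11}$, the rest of the first row is uniform on the sphere of radius $\sqrt{P_{11}(1-P_{11})}$ in $\mathbb R^{L-1}$. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $y$ in modulus with probability at most $2e^{-dy^2/2}$ [19, Lemma 2.2]. Consequently,
$$\Pr\big(\Omega'\cap\{|P_{12}|>y\sigma\}\big)\le2e^{-\beta y^2/2},\qquad\beta=\frac{1-1/L}{1+\eta}.$$
Since $N\ge(\log L)^{14}$, we have $\beta\ge1/2$ and $(1-\beta)t^2\le1$. Integrating the tail gives
$$\mathbb E_{\Omega'}(|P_{12}|-t\sigma)_+^2\le C\sigma^2e^{-t^2/2}\le C\sigma^2p\,\ell^{-25/2}.$$
The diagonal contributes at most $L\eta^2p^2\le Cp^2L\ell^{-13}$ to the squared residual. Summing over all entries, we obtain
$$\mathbb E_{\Omega'}\|R_{t\sigma}(P)\|_F\le C\ell^{-25/4}p\sqrt L\le\delta_0/2 .$$
This norm is $1$-Lipschitz. By (6), outside probability $L^{-5}$ it exceeds its mean by at most $C\sqrt{(\log L)/L}$. That quantity is less than $\delta_0/2=N\ell^{-6}/(2\sqrt L)$. $\square$

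The next lemma is the uncertainty principle behind the linear rate. It holds uniformly over all supports, because the support of $R_k$ depends on $P_0$. Put
$$\lambda_j=\ell_j^{7/2}/\sqrt L\quad(0\le j<J),\qquad\lambda_J=1 .$$

**Lemma 5.** Under Assumption 1, with probability at least $1-2L^{-5}$,
$$\|[P_0,E]\|_F^2\ge\tfrac p2\,\|E\|_F^2$$
for all $0\le j\le J$ and all $m_j$-thin $E$ with $\operatorname{tr}E=0$ and $\|E\|\le\lambda_j\|E\|_F$.

*Proof of Lemma 5.* Fix $j$, and write $m=m_j$, $\lambda=\lambda_j$ and $P=P_0$. Let $\mathcal E$ be the set of $m$-thin matrices with $\|E\|_F\le1$ and $\|E\|\le\lambda$. Let $\mathcal N(\eta)$ be its covering number in the *spectral* norm, and put $\Gamma=\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$. We allow centers outside $\mathcal E$, which affects only constants. We first prove that
$$\Gamma\le C\ell^{-1/2}\sqrt N. \tag{10}$$

*Case I: $j<J$.* There are at most $(eL/m)^{mL}$ support patterns, each defining a space of dimension at most $mL$. The volume bound gives $\mathcal N(\eta)\le(eL/m)^{mL}(3\lambda/\eta)^{mL}$ for $\eta\le\lambda$. By (2),
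$$\Gamma\le C\lambda\sqrt{mL\log(eL/m)}\le C\ell_j^{-1/2}\sqrt N .$$

*Case II: $j=J$.* Let $1/L\le\eta\le1$ and $h=c\eta/(\sqrt m\log L)$. Given $E\in\mathcal E$, form a random symmetric matrix $\widetilde E$ as follows.

- Keep the entries with modulus at least $h$.
- Delete the entries with modulus less than $h/\sqrt m$.
- Replace each remaining entry $e$ by $h^2/e$ with probability $e^2/h^2$, and by zero otherwise. Do this independently on and above the diagonal.

The expected number of nonzero entries is at most $h^{-2}$. The deleted part has absolute row sums at most $h\sqrt m$, and hence spectral norm at most $h\sqrt m$. The sampling error is a sum of independent centered symmetric matrices of norm at most $h\sqrt m$. The sum of their expected squares is diagonal, with entries at most $mh^2$.

By the Bernstein and Markov inequalities, some outcome has at most $3h^{-2}$ nonzero entries and satisfies $\|E-\widetilde E\|\le Ch\sqrt m\log L\le\eta/2$, provided $c$ is small. Its entries lie in $[-1,1]$. Rounding them toward zero to multiples of $\eta/(2L)$ costs at most another $\eta/2$. Counting the rounded matrices gives
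$$\log\mathcal N(\eta)\le Ch^{-2}\log L\le Cm(\log L)^3/\eta^2 .$$
For $\eta<1/L$ we use $\log\mathcal N(\eta)\le L^2\log(3/\eta)$. Integration yields $\Gamma\le C\sqrt m\,(\log L)^{5/2}\le C\ell_J^{-2}\sqrt N$. This proves (10).

Now let $\Omega$ be the event in Lemma 4(i). Applying that assertion column by column, we have on $\Omega$
$$0.99\,p\|E\|_F^2\le\|PE\|_F^2\le1.01\,p\|E\|_F^2,\qquad E\in\mathcal E. \tag{11}$$
Define $Y_E(P)=\|PEP\|_F^2$. For $E,F\in\mathcal E$, put $A=E+F$ and $A'=E-F$. Then $Y_E-Y_F=\operatorname{tr}(PAPA')$. For $P,P'\in\Omega$, inequality (11) gives
$$\begin{aligned}|\operatorname{tr}(PAPA')-\operatorname{tr}(P'AP'A')|&\le\big(\|AP\|_F+\|P'A\|_F\big)\,\|A'\|\,\|P-P'\|_F\\&\le5\sqrt p\,\|E-F\|\,\|P-P'\|_F .\end{aligned}$$
By (6), the process $Y_E-\mathbb E_\Omega Y_E$ has subgaussian increments under $\Pr_\Omega$ for the metric $C\sqrt{p/L}\,\|E-F\|$. It vanishes at $E=0$. Apply Dudley's inequality with $u=c\sqrt N$, and use (10) and $\sqrt{p/L}\sqrt N=p$. Outside probability $2e^{-cN}$, we get
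$$\sup_{E\in\mathcal E}|Y_E-\mathbb E_\Omega Y_E|\le0.1\,p. \tag{12}$$

It remains to bound the mean when $\operatorname{tr}E=0$ and $\|E\|_F=1$. A uniformly random orthonormal pair $x,y$ satisfies
$$\mathbb E(x^{\mathrm T}Ey)^2=\frac1{L-1}\Big(\frac1L-\frac2{L(L+2)}\Big)=\frac1{(L-1)(L+2)} .$$
Since $p\le1/2$, it follows that
$$\mathbb EY_E=\mathbb E\|PE\|_F^2-\mathbb E\|PE(I-P)\|_F^2=p-\frac{N(L-N)}{(L-1)(L+2)}\le0.51\,p .$$
As $Y_E\ge0$, we also have $\mathbb E_\Omega Y_E\le0.52\,p$. Together with (11) and (12), this gives
$$\|[P,E]\|_F^2=2\big(\|PE\|_F^2-Y_E\big)\ge2(0.99-0.62)\,p\ge p/2 .$$
A union bound over $j$ finishes the proof, because $2(J+1)e^{-cN}\le L^{-5}$. $\square$

### 2.5 Convergence to a feasible point

**Theorem 1.** Under Assumption 1, the following hold with probability at least $1-L^{-3}$.

(i) Every projection in Algorithm 1 is unique, and $G_k$ and $H_k$ converge to a common limit $G^\star\in\mathbb G_a\cap\mathbb H_\xi$. Thus $G^\star=D^{\mathrm T}D$ for a unit-norm tight frame $D\in\mathbb R^{N\times L}$ with $\mu(D)\le\xi$.

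(ii) For every $k\ge0$,
$$\|G_k-G^\star\|_F\le\ell^{-5}e^{-k/(40a)}\,\|G^\star\|_F .$$

(iii) For every $x$ with at most $N\ell^{-9}$ nonzero entries,
$$0.9\|x\|^2\le\|Dx\|^2\le1.1\|x\|^2 .$$

*Proof of Theorem 1.* Let $\Omega_0$ be the event on which the conclusions of Lemmas 4 and 5 hold. It is invariant and has probability at least $1-L^{-4}$. Put
$$\bar k=(J+\lceil\log L\rceil)T,\qquad r_k=C_1p\,\ell_{j(k)}^{-3},\qquad K_k=\prod_{h<k}(1-2r_h)^{-1},$$
where $C_1$ is the absolute constant produced in Step 3 below. We have $\bar k<L$. Since $pT\le151$ and $\log L\le\ell_J$,
$$\sum_{k\le\bar k}r_k\le C\sum_{j<J}\ell_j^{-3}+C\ell_J^{-2}\le C\ell^{-2}.$$
Hence $r_k\le1/4$ and $K_k\le2$ for $k\le\bar k+1$. Steps 1–3 use only the bound $2$, so the choice of $C_1$ is not circular.

We construct decreasing invariant events $\Omega_k$, for $k\le\bar k+1$, with $\Pr(\Omega_k\setminus\Omega_{k+1})\le4L^{-5}$. The induction hypothesis on $\Omega_k$ has two parts. First, for $h\le k$, the iterate $P_h$ is uniquely defined and is a $K_h$-Lipschitz function of $P_0$. Second, for $h<k$,
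$$\|P_{h+1}-P_h\|_F\le8\sqrt p\,\delta_h,\qquad\|P_{h+1}-B_h\|_F\le\delta_{h+1}. \tag{13}$$
The hypothesis is trivial for $k=0$. Assume it for some $k\le\bar k$, and write $j=j(k)$.

Uniqueness makes the iterates equivariant. The first inequality in (13), together with (4), gives
$$\|P_k-P_h\|_F\le C\delta_h/\sqrt p,\qquad h\le k. \tag{14}$$
The matrix $B_h$ obeys the cap of iteration $h$, and hence all later caps. So the second inequality in (13) and Lemma 4(ii) give
$$\|R_k\|_F\le\delta_k,\qquad\|R_{\tau_{j-1}}(P_{jT})\|_F\le\delta_{jT}. \tag{15}$$

In Steps 1–3, we restrict successively to the events on which (16), (17), (18) and (20) hold. Each restriction preserves invariance and removes probability at most $L^{-5}$. The result is $\Omega_{k+1}$.

**Step 1: the iterate is flat.** The map $P_k-P_0$ is equivariant and $3$-Lipschitz. By (14), its Frobenius norm is at most $C\ell^{-6}\sqrt{pL}$. Lemma 3(i) and (3) give
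$$\|(P_k-P_0)x\|\le C\sqrt p\,\ell^{-4}\|x\|\le0.01\sqrt p\,\|x\|\quad\text{for all $n$-sparse }x. \tag{16}$$
By Lemma 4(i), $P_k$ is flat. So is $P_{jT}$, by this step at iteration $jT$.

**Step 2: the residual is thin.** The map $\Delta=P_k-P_{jT}$ is equivariant and $4$-Lipschitz, with $\|\Delta\|_F\le C\ell_j^{-6}\sqrt{pL}$. Lemma 3(i) with $s=1$, together with (3), gives
$$\max_i\|\Delta e_i\|\le C\sqrt p\,\ell_j^{-6}. \tag{17}$$

Let $g_i$ be the Euclidean norm of the $m_j$ entries of largest modulus in row $i$ of $R_{\tau_{j-1}}(P_k)$. Note that this residual uses the previous cap. Let $S$ collect these $m_jL$ positions. By (15), (17) and Lemma 2(ii),
$$\Big(\sum_ig_i^2\Big)^{1/2}\le\|R_{\tau_{j-1}}(P_{jT})\|_F+\|\Delta_S\|_F\le C\ell_j^{-6}p\sqrt L .$$
Conditionally on the current event, all $g_i$ have the same law. Each therefore has mean at most $Cp\ell_j^{-6}$.

Moreover, $g_i$ is a norm of row $i$, and this norm is monotone in the moduli of the entries. If primes refer to a second initialization in the current event, then $|g_i-g_i'|$ is at most the norm of some $m_j$ entries in row $i$ of $P_k-P_k'$. By Lemma 2(i), $g_i$ is an $8\sqrt p$-Lipschitz function of $P_0$. Now (6), (3) and a union bound give
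$$\max_ig_i\le Cp\ell_j^{-6}+C\sqrt p\,w(1)\le Cp\ell_j^{-6}. \tag{18}$$

Suppose that row $i$ of $P_k$ had $m_j-1$ off-diagonal entries of modulus greater than $\tau_j-\sigma/(2\ell_j)$. Each would exceed $\tau_{j-1}$ by at least $\sigma/(2\ell_j)$. By (2), we would have
$$g_i\ge\sqrt{m_j-1}\,\frac{\sigma}{2\ell_j}\ge\tfrac14\,p\,\ell_j^{-11/2},$$
which contradicts (18) for large $C_0$. We conclude that
$$\#\Big\{i'\ne i:\ |(P_k)_{ii'}|>\tau_j-\frac\sigma{2\ell_j}\Big\}<m_j-1\quad\text{for every }i. \tag{19}$$
In particular, $R_k$ is $m_j$-thin.

**Step 3: the residual has small spectral norm.** For two initializations in the current event, $R_k-R_k'$ has at most $2m_j\le n$ nonzero entries in each row and column. Its entries are dominated in modulus by those of $P_k-P_k'$. By Lemma 2(i), $R_k$ is an $8\sqrt p$-Lipschitz function of $P_0$. It is also equivariant, and $\|R_k\|_F\le\ell_j^{-6}p\sqrt L$. Lemma 3(ii), (2) and (3) give
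$$\|R_k\|\le C\ell_j\big(p\ell_j^{-6}+p\ell_j^{-4}\big)\le C_1p\,\ell_j^{-3}=r_k. \tag{20}$$

**Step 4: one more iteration.** On $\Omega_{k+1}$, Lemma 1 shows that $P_{k+1}$ is unique. Since $P_k\mapsto B_k$ is $1$-Lipschitz, Lemma 1(iii) shows that $P_{k+1}$ is $K_{k+1}$-Lipschitz. As $P_k$ is flat and $R_k$ is $m_j$-thin, Lemma 1(ii) gives
$$\|P_{k+1}-P_k\|_F\le4\|P_kR_k\|_F\le8\sqrt p\,\delta_k .$$

If $\|R_k\|_F\le\delta_{k+1}$, the second inequality in (13) follows from Lemma 1(i). Suppose instead that $\|R_k\|_F>\delta_{k+1}$. We claim that $\|R_k\|\le\lambda_j\|R_k\|_F$. This is automatic for $j=J$. For $j<J$, we have $\delta_{k+1}\ge\delta_{jT}/64$, so
$$\|R_k\|/\|R_k\|_F\le64C_1\ell_j^3/\sqrt L\le\lambda_j .$$
Since $\operatorname{tr}R_k=0$, Lemma 5 applies. Together with (16), it gives
$$\|[P_k,R_k]\|_F\ge\|[P_0,R_k]\|_F-2\|(P_k-P_0)R_k\|_F\ge\tfrac12\sqrt p\,\|R_k\|_F. \tag{21}$$
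By Lemma 1(ii), $\|P_{k+1}-P_k\|_F^2\ge\frac p9\|R_k\|_F^2$. Lemma 1(i) and (4) then yield
$$\|P_{k+1}-B_k\|_F\le(1-p/18)^{1/2}\,\delta_k\le(1-p/36)\,\delta_k\le\delta_{k+1}.$$
This completes the induction. The event $\Omega_{\bar k+1}$ has probability at least $1-5L^{-4}\ge1-L^{-3}$.

**Step 5: the remaining iterations.** On $\Omega_{\bar k+1}$, we extend (13) to all indices without discarding further initializations. Let $k>\bar k$, and suppose that (13) holds for $h<k$. Then (14) and (15) still hold. Since $\delta_{\bar k}\le\sqrt L\,2^{-6\log L}\le L^{-7/2}$,
$$\|P_k-P_{\bar k}\|_F\le L^{-2}\le\min\{0.01\sqrt p,\ \sigma/(2\ell_J)\}.$$
Hence $\|(P_k-P_0)x\|\le0.02\sqrt p\,\|x\|$ for all $n$-sparse $x$, which suffices for flatness and for (21). By (19) at iteration $\bar k$, the residual $R_k$ is $m_J$-thin. Also $\|R_k\|\le\delta_k\le1/4$. The argument of Step 4 therefore gives uniqueness of $P_{k+1}$ and (13) for $h=k$.

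Show (i): By (14), $P_k$ converges to some $P^\star\in\mathbb M$. By (15), $B_k$ has the same limit, so $G^\star=aP^\star\in\mathbb H_\xi$. Take as rows of $D/\sqrt a$ an orthonormal basis of the range of $P^\star$.

Show (ii): By (14) and (4), $\|P_k-P^\star\|_F\le C\ell^{-6}\sqrt N\,e^{-pk/40}$. Now use $\|P^\star\|_F=\sqrt N$ and $\ell\ge C_0$.

Show (iii): In the limit, $\|(P^\star-P_0)x\|\le0.02\sqrt p\,\|x\|$ for all $n$-sparse $x$. Combine this with Lemma 4(i) and $\|Dx\|^2=a\|P^\star x\|^2$. $\square$

**Remark 2.** The quantity $\|[P,R_\tau(P)]\|_F$ is the norm of the Riemannian gradient of $\frac12\|R_\tau(P)\|_F^2$ on $\mathbb M$. In the last stage, (21) is thus a KL inequality along the trajectory, with exponent $1/2$ and a constant that depends only on $L/N$.

## 3 Guarantees for designing incoherent tight frames

We now apply Theorem 1 with the two extreme choices of $\ell$.

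### 3.1 Fixed cap

**Theorem 2.** Let $N\ge e^{C_0}$ and $2N\le L\le\exp(N^{1/14})$, and suppose that
$$\xi\ge\sqrt{\frac{2\log(L/N)+25\log\log L}{N}} .$$
Run Algorithm 1 with $\xi_k\equiv\xi$. With probability at least $1-L^{-3}$, it converges to the Gram matrix $G^\star$ of a unit-norm tight frame with coherence at most $\xi$, and
$$\|G_k-G^\star\|_F\le e^{-kN/(40L)}\,\|G^\star\|_F\quad\text{for all }k\ge0 .$$
The frame satisfies the inequalities of Theorem 1(iii) for vectors with at most $N/(\log L)^9$ nonzero entries.

*Proof of Theorem 2.* Apply Theorem 1 with $\ell=\log L$, for which $J=0$. $\square$

**Remark 3.** In this range of parameters, Theorem 2 strengthens the conclusion of [7] for (1). The limit is a global minimizer, the rate is explicit from the first iteration, and no condition on the iterates is assumed. For bounded $L/N$, the method reduces the ratio between the coherence and the Welch bound from order $\sqrt{\log N}$ to $O(\sqrt{\log\log N})$.

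### 3.2 A constant factor of the Welch bound

**Theorem 3.** Let $N\ge e^{C_0}$ and $2N\le L\le\exp(N^{1/14})$. Put $\ell=C_0+\log a$ and $\xi=\sqrt{(2\log a+25\log\ell)/N}$, and run Algorithm 1 with the caps of Assumption 1. The cap changes at most $\log_2\log L$ times, by a total of at most $1/(\ell\sqrt N)$. With probability at least $1-L^{-3}$, the conclusions of Theorem 1 hold, and the limit frame satisfies
$$\mu(D)\le\sqrt{4\log a+50\log(C_0+\log a)}\ \cdot\mu_W .$$

*Proof of Theorem 3.* Assumption 1 holds, and $2^J\ell\le2\log L$ gives $J\le\log_2\log L$. The coherence bound follows from Theorem 1, since $\mu_W^2\ge1/(2N)$ when $L\ge2N$. $\square$

For bounded redundancy, the resulting frame is therefore unit-norm and tight, has coherence $O(\mu_W)$, and is a restricted isometry at sparsity proportional to $N$.

**Remark 4.** The case $N<L<2N$ reduces to the case treated above. The map $G\mapsto(aI-G)/(a-1)$ is an affine similarity. It carries the two sets in (1) to the corresponding sets for dimension $L-N$ and cap $\xi/(a-1)$. It commutes with both projections, and it preserves the uniform initialization and the ratio of the cap to the Welch bound. The coherence and convergence statements therefore transfer whenever the pair $(L-N,L)$ and the rescaled caps satisfy the hypotheses.

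## 4 Conclusion

We have shown that, for large $N$ and $2N\le L\le\exp(N^{1/14})$, randomly initialized alternating projection with high probability finds real unit-norm tight frames of coherence at most $\sqrt{(2\log(L/N)+25\log\log L)/N}$. A short initial schedule of caps removes the dependence on $\log\log L$. The proof keeps the iterates Lipschitz in the initialization and uses the symmetry of the constraints to control the residual in spectral norm.

The results are asymptotic, and we have not optimized the constants. Two questions remain open here. First, we do not know whether a fixed cap already achieves a constant multiple of the Welch bound for bounded redundancy. Second, we prove no converse. A heuristic count shows that the number of initially violated constraints passes the dimension of $\mathbb G_a$ near $N\xi^2=2\log(L/N)$. It would be interesting to determine whether the method fails below this level when the redundancy is large.
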